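# Tight Bounds on Branch-and-Bound Trees for Random Pricing Problems with General Facility Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pricing problem of Ni et al. (2021) selects a subset of $n$ retailers to minimize a nondecreasing cost of $\kappa$ aggregated attributes minus a linear profit. They solve it by branch-and-bound, using the continuous relaxation and a dominance rule. We determine the size of the resulting trees under the least favorable cost, when $\kappa$ is fixed and the profits and attributes are independent and uniform on $[0,1]$ and $[1,5]$, respectively. The size is $\exp(\Theta(n^{\kappa/(3\kappa+1)}))$ for general nondecreasing costs and $\exp(\Theta(n^{\kappa/(5\kappa+1)}))$ for weighted sums of inverse S-shaped cubics. Without the dominance rule, the exponents are $1/3$ and $1/5$. The lower bounds hold with probability arbitrarily close to one, for all variable and node selection rules, and use costs that depend on $n$ but not on the data. The upper bounds hold with high probability for best-bound search and all costs simultaneously. For the ordinary knapsack problem with these data and any fixed $\theta\in(0,1)$, most capacities of order $n^\theta$ force superpolynomial trees. Finally, one initial branching on the number of retailers served reduces the best-bound tree to $n^{O(\log n)}$ nodes with high probability.

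**Key words:** Branch-and-Bound; Dominance; Facility Location; Knapsack Problem; Probabilistic Analysis

## 1 Introduction

A branch-and-price algorithm eventually has to prove that no improving column exists, and this requires an exact method for its pricing problem. Ni et al. (2021) give such a method for facility location when the cost of a facility is an arbitrary nondecreasing function of $\kappa$ aggregated retailer attributes. Their pricing problem is NP-hard, but its continuous relaxation has an optimal solution with at most $\kappa$ fractional components. Moreover, fixing one retailer also fixes others through a dominance rule. From these properties, and from experiments with up to 100 retailers, they conclude that branch-and-bound (B&B) solves the pricing problem rapidly. We ask how far this conclusion extends to large random instances, and how much a better search strategy could gain.

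The probabilistic literature suggests polynomial trees. Lueker (1982) and Dyer and Frieze (1989) show that random packing problems have very small integrality gaps. Dey et al. (2023a) deduce that best-bound search has polynomial size with good probability. They assume a fixed number of constraints, coefficients uniform on $[0,1]$, and capacities proportional to $n$. Borst et al. (2023a, 2023b) treat Gaussian, logconcave, and discrete data, and Dey et al. (2026) extend the approach to two-stage packing problems. The pricing problem differs in three respects: demands are bounded away from zero, a facility may serve a small fraction of the retailers, and the cost is nonlinear.

The closest lower bounds build the difficulty into the data. Jeroslow (1974) uses equal weights and a parity obstruction, while Chvátal (1980) uses random weights that equal the profits. Krishnamoorthy and Pataki (2009) construct knapsacks that defeat variable branching but yield to one general disjunction. Pisinger (2005) reports difficult instances with nearly equal weights, and Borst et al. (2023b) note that integer weights with a fractional capacity leave a constant gap. Dey et al. (2023b) give a lower bound that survives random perturbation, using exponentially many constraints. To our knowledge, no superpolynomial lower bound has been published for a single knapsack constraint with independent uniform profits and weights from fixed intervals.

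We show that the parity obstruction arises by itself in such data, and we determine its strength. Under the least favorable cost, the tree has size $\exp(\Theta(n^\gamma))$, where $\gamma$ is given in Table 1. The cubic costs are the production costs of Ni et al. (2021), with a separate weight for each product.

*Table 1: The Exponent $\gamma$*

| Facility costs | With the dominance rule | Without the rule |
|---|---|---|
| General nondecreasing | $\kappa/(3\kappa+1)$ | $1/3$ |
| Weighted cubic | $\kappa/(5\kappa+1)$ | $1/5$ |

Thus the dominance rule lowers the exponent, but its benefit fades as $\kappa$ grows. No choice of branching variables, node order, or incumbent lowers it further. In contrast, branching once on the number of retailers served gives quasi-polynomial trees for all costs. Cardinality information is a familiar remedy for hard knapsacks (cf. Martello and Toth, 1997). What we add is a guarantee that holds even when the cost is chosen after the data are seen.

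The lower bounds concern the method. The instances themselves can be solved by enumerating Pareto optimal solutions, whose expected number is polynomial for fixed $\kappa$ (cf. Beier and Vöcking, 2004 and Moitra and O'Donnell, 2012).

Section 2 defines the model and the trees. Sections 3 and 4 present the lower and upper bounds, respectively, and Section 5 concludes. All proofs are in Appendix A.

## 2 Problem Description and Formulations

Let $I=\{1,\dots,n\}$. Retailer $i$ has profit $a_i$ and attributes $\mathbf b_i=(b_i^1,\dots,b_i^\kappa)$. For $\mathbf z\in[0,1]^n$, write $a(\mathbf z)=\sum_i a_iz_i$, $\mathbf b(\mathbf z)=\sum_i\mathbf b_iz_i$, and $|\mathbf z|=\sum_i z_i$. We identify subsets of $I$ with their indicator vectors. The pricing problem is

$$\mathcal Q:\quad v^*=\min\{f(\mathbf z):\mathbf z\in\{0,1\}^n\},\qquad f(\mathbf z)=-a(\mathbf z)+\Phi(\mathbf b(\mathbf z)).$$

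**Random Retailers.** The points $\mathbf p_i=(a_i,\mathbf b_i)$ are independent, with the uniform distribution $\mu$ on $\mathcal B=[0,1]\times[1,5]^\kappa$. The interval $[1,5]$ is the demand range $[10,50]$ in the production experiments of Ni et al. (2021), measured in units of ten. Their profits come from dual solutions. Independent uniform profits are our modeling assumption.

Throughout, $\kappa$ is fixed and $n$ is large. Positive constants $c$ and $C$ depend only on $\kappa$ unless stated otherwise, and may change between occurrences. "With high probability" means with probability tending to one. Unmarked norms are maximum norms.

**Cost Functions.** We consider two classes.

- $\mathcal M$: all lower semicontinuous nondecreasing $\Phi:\mathbb R_+^\kappa\to[0,\infty]$ with $\Phi(\mathbf 0)=0$. A *hard capacity* is a cost that is zero up to a given load and infinite beyond it.
- $\mathcal C\subset\mathcal M$: all $\Phi(\mathbf x)=\sum_k\omega_k\big((x_k-e_k)^3+e_k^3\big)$ with weights $\omega_k\ge0$ and economic points $e_k\geq 0$.

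**Search Trees.** Retailer $i$ *dominates* $j$, written $i\succ j$, if $a_i>a_j$ and $\mathbf b_i\le\mathbf b_j$. A set is *closed* if it contains every retailer that dominates one of its members. An exchange shows that optimal solutions of $\mathcal Q$ are closed (Ni et al., 2021, Proposition 1).

A node is a face of $[0,1]^n$, and its *bound* is the minimum of $f$ on that face. The root is the whole cube. Branching on a free variable $z_i$ creates two children. One fixes $i$ and all retailers dominating it to one. The other fixes $i$ and all retailers it dominates to zero. To study B&B without the dominance rule, we take $\succ$ to be empty. Both versions are treated together by setting

$$\rho=\begin{cases}\kappa/(\kappa+1)&\text{with the rule,}\\ 1&\text{without it,}\end{cases}\qquad \gamma_{\mathcal M}=\frac{\rho}{1+2\rho},\qquad\gamma_{\mathcal C}=\frac{\rho}{1+4\rho}.$$

We use two measures of size.

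- $\underline T(\Phi)$ is the smallest number of nodes in a tree whose leaves all have bound at least $v^*$.
- $\overline T(\Phi)$ is the largest number of nodes in a tree in which every branched node has bound at most $v^*$ and is branched on a fractional component of an optimal solution of its relaxation.

Every run that proves optimality has at least $\underline T(\Phi)$ nodes. Best-bound search never branches on a node whose bound exceeds $v^*$, so its size lies between $\underline T(\Phi)$ and $\overline T(\Phi)$. The same is true of any node order started with an optimal incumbent. Algorithm 3 of Ni et al. (2021) is depth-first, so our upper bounds apply to it after either of these changes. It also enumerates nodes with at most ten free variables, which affects our lower bounds only by a constant factor.

Finally, for $\boldsymbol\alpha\ge\mathbf 0$, let $r(a,\mathbf b)=a-\boldsymbol\alpha^T\mathbf b$ and $r_i=r(\mathbf p_i)$. Define the total reduced cost

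$$R_{\boldsymbol\alpha}(\mathbf z)=\sum_{i:r_i\ge0}r_i(1-z_i)+\sum_{i:r_i<0}|r_i|z_i .$$

With $u^+=\max\{u,0\}$, we have

$$a(\mathbf z)=\boldsymbol\alpha^T\mathbf b(\mathbf z)+\sum_i r_i^+-R_{\boldsymbol\alpha}(\mathbf z).\tag{1}$$

## 3 Lower Bounds

### 3.1 Retailers near the Partitioning Hyperplane

For $0<\beta\le1/8$ and a positive integer $t$, set

$$\alpha_1=1-2\beta,\qquad \alpha_k=\frac{\beta}{5\kappa}\ \ (k\ge2),\qquad h=\frac{64t}{n\beta},\qquad S_\beta=\{i:r_i\ge0\}.$$

Since $r_i\le2\beta-(1-2\beta)(b_i^1-1)$, every retailer satisfies

$$0\le b_i^1-1\le3\beta+2|r_i|.\tag{2}$$

Retailers near the hyperplane $r=0$ therefore have almost equal first attributes. The following proposition shows that many of them escape the dominance rule.

**Proposition 1.** *There is $c_1>0$ such that, if $t\le c_1(n\beta^2)^\rho$, then $h\le\beta$ and the following hold with probability at least $1-4\exp(-t/3)$:*

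*(i) at most $256t$ retailers have $|r_i|\le h$;*

*(ii) there is a set $U$ of $4t$ retailers with $-h\le r_i<0$ such that $S_\beta\cup J$ is closed for every $J\subseteq U$.*

By (2), a binary solution of small reduced cost changes the first load of $S_\beta$ by almost an integer. The relaxation has no such restriction. A cost that favors a load between two consecutive levels therefore forces a large tree.

**Proposition 2.** *For every $C_0>0$ there is $c_2>0$ with the following property. Suppose that the conclusions of Proposition 1 hold. Let $\eta\in(0,1/2)$, $\Delta>0$, $\mathbf x^*\in\mathbb R_+^\kappa$, and*

$$\Phi(\mathbf x)=\Phi_0+\boldsymbol\alpha^T\mathbf x+\sum_kD_k(x_k),$$

*where $\Phi_0$ is constant and $D_k\ge0$ on $\mathbb R_+$. Assume that*

*(i) $x_1^*-b^1(S_\beta)$ lies in $[t,3t]$ and has distance at least $\eta$ from the integers, and $|x_k^*-b^k(S_\beta)|\le t$ for $k\ge2$;*

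*(ii) $D_1(x_1^*)=0$, and $D_1(u)\ge\Delta$ whenever $|u-x_1^*|\ge\eta/2$;*

*(iii) $D_k(u)\le C_0th$ whenever $k\ge2$ and $|u-x_k^*|\le21t$;*

*(iv) $\beta t\le c_2\eta$ and $th\le c_2\Delta$.*

*Then $\underline T(\Phi)\ge4^t$.*

These conditions explain Table 1. The facility serves on the order of $K=n\beta^2$ retailers, and dominance allows $t$ up to order $K^\rho$. A hard capacity has constant $\Delta$, which allows $t$ up to order $1/\beta$. A cubic has $\Delta$ of order $1/K$, which allows $t$ up to order $1/\sqrt\beta$. Balancing these limits gives $\gamma_{\mathcal M}$ and $\gamma_{\mathcal C}$.

### 3.2 Hard Facility Costs

With one attribute, the cost needs no fine tuning. At every scale $n^\theta$, most parameter values are hard.

**Theorem 1.** *Let $\kappa=1$, fix $\theta,\eta\in(0,1)$, and put $K=n^\theta$. There is $c=c(\eta)>0$ such that each of the following holds with high probability for all $e\in[0,K]$ outside a data-dependent set of length at most $\eta K$.*

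*(i) If $\Phi$ is the hard capacity $K+e$, then*
$$\underline T(\Phi)\ge\exp\big(c\min\{K^\rho,(n/K)^{1/2}\}\big).$$

*(ii) If $\Phi(x)=\big((x-e)^3+e^3\big)/(3K^2)$, then*
$$\underline T(\Phi)\ge\exp\big(c\min\{K^\rho,(n/K)^{1/4}\}\big).$$

Part (i) concerns the ordinary 0-1 knapsack problem with its linear programming bound. Hence the polynomial bound of Dey et al. (2023a) does not extend to weights in $[1,5]$ with capacities of order $n^\theta$. For any fixed number of attributes, we obtain the following.

**Theorem 2.** *Let $\mathcal F\in\{\mathcal M,\mathcal C\}$ and $\eta\in(0,1)$. There are $c=c(\kappa,\eta)>0$ and deterministic costs $\Phi_n\in\mathcal F$ such that*

$$\underline T(\Phi_n)\ge\exp(cn^{\gamma_{\mathcal F}})$$

*with probability at least $1-\eta-o(1)$. If $\kappa\ge2$, or if the dominance rule is not used, the probability is $1-o(1)$.*

Remark: Fixing a variable by reduced costs or by strong branching amounts to a branching in which one child is pruned. Such fixings can therefore save only a factor $O(n)$ relative to $\underline T(\Phi)$. The lower bounds also survive adding $z_i\ge z_j$ to the relaxation for all $i\succ j$, because the fractional points in the proof are convex combinations of closed sets.

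## 4 Upper Bounds

### 4.1 Number of Branched Nodes

Following Dey et al. (2023a), we bound the tree by counting solutions of small reduced cost. Since $\Phi$ need not be convex, we let the multiplier vary from node to node. Let $\mathcal A$ be the set of $\boldsymbol\alpha\ge\mathbf 0$ with $\sum_k\alpha_k<1$ whose components are multiples of $n^{-4}$. The *pattern* of $\mathbf z$ consists of $S(\mathbf z)=\{i:z_i=1\}$ and the set of its fractional components.

**Proposition 3.** *Almost surely, the following holds for every $\Phi\in\mathcal M$ and every tree in the definition of $\overline T(\Phi)$.*

*(i) The solutions $\mathbf z$ used at the branched nodes have distinct patterns. Each has at most $\kappa$ fractional components, and $S(\mathbf z)$ is closed.*

*(ii) For each such $\mathbf z\ne\mathbf 0$, there are $\boldsymbol\alpha\in\mathcal A$ and $\mathbf y\in[0,1]^n$ with at most $\kappa$ fractional components such that $\mathbf b(\mathbf y)\le\mathbf b(\mathbf z)$, $y_i=1$ whenever $r_i\ge n^{-3}$, $y_i=0$ whenever $r_i\le-n^{-3}$, and*

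$$R_{\boldsymbol\alpha}(\mathbf z)=R_{\boldsymbol\alpha}(\mathbf y)+a(\mathbf y)-a(\mathbf z).\tag{3}$$

We need two counting estimates. The first is an exponential moment bound of the kind used by Borst et al. (2023a). The second accounts for dominance among retailers with high profit and a small $k$-th attribute. It rests on an antichain estimate for random orders (cf. Brightwell, 1992), which we reprove. Write $\chi_i^k=(1-a_i)+(b_i^k-1)$.

**Proposition 4.** *(i) Let $1\le s<n$ and $\boldsymbol\alpha\in\mathcal A$, and choose $h_{\boldsymbol\alpha}$ with $\mu\{|r|\le h_{\boldsymbol\alpha}\}=s/n$. Then $h_{\boldsymbol\alpha}\ge s/(2n)$ and*

$$\mathbb E\sum_{S\subseteq I}\exp\big(-R_{\boldsymbol\alpha}(S)/h_{\boldsymbol\alpha}\big)\le\exp(Cs).$$

*(ii) For every $k$, $\varepsilon>0$, and $\varphi\in(0,1]$,*

$$\mathbb E\sum_{S\text{ closed}}\varphi^{|S|}\exp\Big(-\sum_{i\in S}(\chi_i^k/\varepsilon-2\kappa)^+\Big)\le\exp\big(C(\varphi n\varepsilon^2)^\rho\big).$$

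To round $\mathbf y$, we adjust retailers near the hyperplane, in the spirit of Dyer and Frieze (1989). The tool is a variant of the random subset sum theorem of Lueker (1998). Borst et al. (2023b) give a multidimensional version, and our short proof follows the volume argument of da Cunha et al. (2023).

**Proposition 5.** *For every $d$ there is $\bar c_d>0$ such that the following holds for large $N$. Let $\mathbf X_1,\dots,\mathbf X_N$ be independent, each the difference of two independent uniform points of $[0,1]^d$. With probability at least $1-\exp(-\bar c_dN)$, every point of $[-\bar c_dN,\bar c_dN]^d$ is within $\exp(-\bar c_dN)$ of a subset sum.*

Together, these results show that Theorem 2 is tight.

**Theorem 3.** *Let $\mathcal F\in\{\mathcal M,\mathcal C\}$. With high probability, $\overline T(\Phi)\le\exp(Cn^{\gamma_{\mathcal F}})$ for all $\Phi\in\mathcal F$ simultaneously.*

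### 4.2 Branching on the Number of Retailers

The fractional points behind Proposition 2 serve a nonintegral number of retailers. This suggests first splitting the root into $n+1$ children with $|\mathbf z|=0,1,\dots,n$, and keeping the corresponding equation in all later relaxations. All further branching is on fractional variables, with or without the dominance rule.

**Theorem 4.** *With high probability, for all $\Phi\in\mathcal M$ simultaneously, best-bound search with this initial branching generates at most $n^{O(\log n)}$ nodes.*

Remark: If $\Phi$ is Lipschitz on bounded sets, as the cubic costs are, then at a feasible node the equation $|\mathbf z|=m$ can be replaced by the exact penalty $M(m-|\mathbf z|)+2M(|\mathbf z|-m)^+$ with $M$ large. The node relaxation then has the form studied by Ni et al. (2021), with one additional attribute.

## 5 Conclusions

A relaxation with few fractional components and a dominance rule do not ensure polynomial trees, even for independent uniform retailers. Under the least favorable costs, the exponents in Table 1 are exact. Best-bound search attains them, and no strategy based on variable branching with these bounds improves them. Branching on the number of retailers removes the obstruction.

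The results are asymptotic and do not conflict with the small trees observed by Ni et al. (2021) for $n\le100$. We leave open whether the bound in Theorem 4 can be made polynomial, and whether the same exponents arise when the profits are generated by the master problem.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Take $c_1\le1/64$. Then $n\beta^2\ge1$ and $64t\le n\beta^2$, so $h\le\beta$.

The density of $r$ at $u$ is $\Pr(0\le\boldsymbol\alpha^T\mathbf b+u\le1)$. Note that

$$(1-2\beta)b^1\le\boldsymbol\alpha^T\mathbf b\le(1-2\beta)b^1+\beta .$$

For $u\in[-\beta,0]$, the event holds whenever $b^1\le1+\beta$, so the density is at least $\beta/4$. For $u\ge-\beta$, the event requires $b^1\le1+4\beta$, so the density is at most $\beta$.

Let $W=\{i:|r_i|\le h\}$ and $W^-=\{i\in W:r_i<0\}$. Then $\mathbb E|W|\le128t$ and $\mathbb E|W^-|\ge16t$. By Chernoff's bounds, $|W|\le256t$ and $|W^-|\ge8t$, except with probability $2\exp(-t/3)$. This completes the proof when $\succ$ is empty.

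Otherwise, condition on a set $W$ with $|W|\le256t$. Its points are independent and uniform in a slab of measure at least $\beta h/4$. Two comparable points of the slab satisfy

$$|a-a'|+\sum_k\alpha_k|b^k-b'^k|=|r-r'|\le2h .$$

The points of the slab comparable to a given one thus have measure at most $Ch^2(h/\beta)^{\kappa-1}$, and conditional probability at most $C(h/\beta)^\kappa$. Expose the points of $W$ in index order. Whatever the past, the next point is comparable to an earlier one with probability at most

$$Ct(h/\beta)^\kappa\le Ct^{\kappa+1}/(n\beta^2)^\kappa\le Cc_1^{\kappa+1}\le1/256,$$

provided $c_1$ is small. Hence at most $2t$ points are comparable to an earlier one, except with probability $\exp(-t/3)$. The same holds in the reverse order.

We can therefore choose $U\subseteq W^-$ of size $4t$ whose members are comparable to no other member of $W$. Recall that $i\succ j$ implies $r_i>r_j$. If $j\in S_\beta$, then $i\in S_\beta$. If $j\in U$, then $r_i>-h$ and $i\notin W$, so again $i\in S_\beta$. This proves (ii). $\square$

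### A.2 Proof of Proposition 2

By (1), there is a constant $v_0$ such that

$$f(\mathbf z)=v_0+R_{\boldsymbol\alpha}(\mathbf z)+\sum_kD_k(b^k(\mathbf z)).$$

Put $C_1=4+\kappa C_0$.

**Step 1** shows that $v^*>v_0+C_1th$. Suppose that $f(S)\le v_0+C_1th$ for some $S\subseteq I$. Then $R_{\boldsymbol\alpha}(S)\le C_1th$, so $S$ and $S_\beta$ differ in at most $(256+C_1)t$ retailers. By (2), the distance from $b^1(S)-b^1(S_\beta)$ to the integer $|S|-|S_\beta|$ is at most

$$3\beta(256+C_1)t+2C_1th\le(768+5C_1)\beta t\le\eta/2$$

for small $c_2$. Conditions (i), (ii), and (iv) now give $f(S)\ge v_0+\Delta>v_0+C_1th$, a contradiction.

**Step 2** counts leaves. Let $j=\lfloor x_1^*-b^1(S_\beta)\rfloor\in[t,3t]$. Consider the sets $S_\beta\cup J$ with $J\subseteq U$ and $|J|=j$. There are $\binom{4t}{j}\ge\binom{4t}{t}\ge4^t$ of them. Branching never discards a closed set, so each lies in a leaf.

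Suppose that $S_\beta\cup J$ and $S_\beta\cup J'$ lie in the same leaf, where $J\ne J'$. Any $i\in J'\setminus J$ is free at that leaf. By (2), $j\le b^1(J)\le j+15\beta t<j+\eta$, and therefore

$$0<x_1^*-b^1(S_\beta\cup J)<1 .$$

Starting from $S_\beta\cup J$, raise $z_i$ until $b^1(\mathbf z)=x_1^*$. As $b_i^1\ge1$, the point $\mathbf z$ belongs to the leaf. It satisfies $R_{\boldsymbol\alpha}(\mathbf z)\le4th$ and $|b^k(\mathbf z)-x_k^*|\le21t$ for $k\ge2$. Thus $f(\mathbf z)\le v_0+C_1th<v^*$. A tree whose leaves all have bound at least $v^*$ must consequently have at least $4^t$ leaves. $\square$

### A.3 Proof of Theorem 1

We first record the deviations $D$ from a line of slope $\alpha>0$ through the cost at $x^*$. For the hard capacity $x^*$,

$$D(u)=\alpha(x^*-u)\ \text{ if }u\le x^*,\qquad D(u)=\infty\ \text{ otherwise.}\tag{4}$$

For the cubic $\omega((u-e)^3+e^3)$ with $3\omega(x^*-e)^2=\alpha$,

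$$D(u)=\omega(u-x^*)^2(u+2x^*-3e).\tag{5}$$

Let $\beta_0=\sqrt{K/n}$ and $\eta'=\eta/4$. For a small $c=c(\eta)$, define

$$\begin{aligned}
\text{in part (i):}\quad&t=\lfloor c\min\{K^\rho,\beta_0^{-1}\}\rfloor,&&\tau_\beta=K,\\
\text{in part (ii):}\quad&t=\lfloor c\min\{K^\rho,\beta_0^{-1/2}\}\rfloor,&&\tau_\beta=K\sqrt{1-2\beta}.
\end{aligned}$$

For $\beta\in[\beta_0,3\beta_0]$, we apply Proposition 2 with $x^*=e+\tau_\beta$ and with $\eta'$ in place of $\eta$. In both parts, $\beta t\le3c$. In part (i), equation (4) gives $\Delta=3\eta'/8$, while $th\le\beta t$. In part (ii), $2x^*-3e\ge K/2$, so (5) gives $\Delta=\eta'^2/(24K)$, while $th\le64t^2\beta_0/K\le64c^2/K$. Hence conditions (ii)–(iv) hold for small $c$. It remains to choose $\beta$ so that condition (i) holds.

Let $\beta$ range over $n^3+1$ equally spaced points from $\beta_0$ to $3\beta_0$. With high probability, the following statements all hold.

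- The conclusions of Proposition 1 hold at every grid point, because $t$ grows as a positive power of $n$.
- Consecutive sets $S_\beta$ differ in at most one retailer. Indeed, $a_i/b_i$ has density at most 5, so the probability that two ratios lie within $2n^{-3}$ of each other is $O(1/n)$.
- At both endpoints, $b(S_\beta)=(1/2+o(1))n\beta^2$. This follows from $\mu\{r\ge0\}=\beta^2/(2-4\beta)$, Chernoff's bounds, and (2).

Thus $G(\beta)=b(S_\beta)-\tau_\beta$ increases from below $-K/3$ to above $3K$ in steps of at most 6. Also $2t\le K/3$. For each integer $m\in[0,K]$, we can therefore choose a grid point with $m-G(\beta)\in[2t,2t+6]$. For $e\in[m,m+1)$, we then have

$$x^*-b(S_\beta)=e-G(\beta)\in[t,3t].$$

This number has distance at least $\eta'$ from the integers, except on a set of length $2\eta'$. The exceptional values have total length at most $2\eta'(K+1)\le\eta K$. For all other $e\in[0,K]$, Proposition 2 gives $\underline T(\Phi)\ge4^t$. $\square$

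### A.4 Proof of Theorem 2

Write $\gamma=\gamma_{\mathcal F}$.

**Case 1.** Suppose that $\rho=1/2$, so that $\kappa=1$. Apply the corresponding part of Theorem 1 with $\theta=\gamma/\rho$. Both terms of the minimum equal $n^\gamma$. By Fubini's theorem, some deterministic $e\in[0,K]$ satisfies the bound with probability at least $1-\eta-o(1)$.

**Case 2.** Suppose that $\rho>1/2$. Take $\beta=n^{-\gamma}$ for $\mathcal M$ and $\beta=n^{-2\gamma}$ for $\mathcal C$. Put $K=n\beta^2$ and $t=\lfloor cn^\gamma\rfloor$ with $c$ small. Then $K^\rho=n^\gamma$, so Proposition 1 applies.

We have $\mu\{r\ge0\}=\Theta(\beta^2)$. The upper bound follows from $r\le2\beta$ and the density bound in A.1. For the lower bound, $r\ge0$ whenever $a\ge1-\beta/2$ and $b^1\le1+\beta/2$. Hence $b^k(S_\beta)$ has mean $m_k=\Theta(K)$ and variance $O(K)=o(t^2)$. Moreover, $b_i^1-1\le3\beta$ on $S_\beta$, so

$$Y=b^1(S_\beta)-|S_\beta|$$

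has variance $O(\beta^2K)=O(K^{1-2\rho})=o(1)$.

Set $x_k^*=m_k$ for $k\ge2$. Choose $x_1^*\in[m_1+2t,m_1+2t+1)$ with $x_1^*-\mathbb EY\in\mathbb Z+1/2$. By Chebyshev's inequality, condition (i) of Proposition 2 holds with $\eta=1/4$, with high probability.

For $\mathcal C$, choose any $e_k\in[0,x_k^*/2]$ and let

$$\omega_k=\frac{\alpha_k}{3(x_k^*-e_k)^2}=\Theta(\alpha_k/K^2).$$

By (5), all $D_k$ are nonnegative, and condition (ii) holds with $\Delta=\Theta(1/K)$. For $k\ge2$ and $|u-x_k^*|\le21t$, we get $D_k(u)\le C\beta t^2/K$. Here $C$ is independent of $c$, because $t\le K$. Since $th=64\beta t^2/K$, condition (iii) follows. Finally, $\beta t=o(1)$ and $th\le64c^2/K$ give (iv) for small $c$.

For $\mathcal M$, use the same formulas for $k\ge2$, and impose the hard capacity $x_1^*$ on the first attribute. By (4), we may take $\Delta=3/32$, and $th\le\beta t\le c$ gives (iv).

In both cases the cost is deterministic, and $\underline T(\Phi_n)\ge4^t$ with high probability. $\square$

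### A.5 Proof of Proposition 3

Almost surely, all $a_i$ lie in $(0,1)$ and any $\kappa+1$ of the $\mathbf p_i$ are linearly independent. At a branched node, $f(\mathbf z)\le v^*\le0$ is finite.

(i) Consider two branched nodes. If one is an ancestor of the other, its branching variable is fractional there and fixed in the descendant. Otherwise, the two nodes fix some variable to different values. In either case the patterns differ.

If $\mathbf z$ had $\kappa+1$ fractional components, we could perturb them to increase $a(\mathbf z)$ while preserving $\mathbf b(\mathbf z)$. This contradicts optimality at the node.

Suppose that $i\succ j$, $z_j=1$, and $z_i<1$. The retailers fixed to one form a closed set, and so do those not fixed to zero. Hence both $i$ and $j$ are free. Moving a small amount from $z_j$ to $z_i$ decreases $f$, again a contradiction.

(ii) Let $\mathbf y$ be an optimal extreme point of

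$$\max\{a(\mathbf y):\mathbf b(\mathbf y)\le\mathbf b(\mathbf z),\ \mathbf y\in[0,1]^n\}.$$

It has at most $\kappa$ fractional components. Let $\tilde{\boldsymbol\alpha}\ge\mathbf 0$ be optimal multipliers of the attribute constraints. Since $\mathbf y\ne\mathbf 0$, complementary slackness gives $\tilde{\boldsymbol\alpha}^T\mathbf b_i\le a_i<1$ for some $i$. Thus $\sum_k\tilde\alpha_k<1$.

Round $\tilde{\boldsymbol\alpha}$ down to $\boldsymbol\alpha\in\mathcal A$. Each $r_i$ changes by at most $5\kappa n^{-4}<n^{-3}$, which gives the stated values of $y_i$. Every constraint with $\alpha_k>0$ is tight, so $\boldsymbol\alpha^T\mathbf b(\mathbf y)=\boldsymbol\alpha^T\mathbf b(\mathbf z)$. Equation (3) now follows from (1). $\square$

### A.6 Proof of Proposition 4

(i) The density of $r$ is at most one, so $h=h_{\boldsymbol\alpha}$ exists and is at least $s/(2n)$. The point $(\sum_k\alpha_k,\mathbf 1)$ belongs to $\mathcal B$ and has $r=0$. Contracting toward it shows that $\mu\{|r|\le uh\}\le u^{\kappa+1}s/n$ for $u\ge1$. Therefore

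$$\mathbb E\exp(-|r|/h)=\int_0^\infty\exp(-u)\,\mu\{|r|\le uh\}\,du\le Cs/n .$$

The sum in the statement equals $\prod_i(1+\exp(-|r_i|/h))$, and independence gives the result.

(ii) An *antichain* is a set with no comparable pair. We first show that $m$ independent uniform points in an axis-parallel box form an antichain with probability at most $C^m(m!)^{1-1/\rho}$. This is trivial if $\rho=1$.

Otherwise, orient the axes so that dominance is the coordinatewise order. Divide the box into $L^{\kappa+1}$ equal cells, where $L=\lceil m^{1/\kappa}\rceil$. The cells occupied by an antichain generate a down-set $\mathcal D$ of the grid. Each occupied cell $\mathbf q$ satisfies $\mathbf q\in\mathcal D$ and $\mathbf q+\mathbf 1\notin\mathcal D$. Given $\mathcal D$, at most one cell on each diagonal has this property, so there are at most $(\kappa+1)L^\kappa$ such cells. Describing each two-dimensional slice by a lattice path shows that there are at most $\binom{2L}{L}^{L^{\kappa-1}}\le4^{L^\kappa}$ down-sets. The probability is therefore at most

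$$4^{L^\kappa}\big((\kappa+1)/L\big)^m\le C^mm^{-m/\kappa}\le C^m(m!)^{-1/\kappa},$$

as claimed.

A closed set is determined by its minimal members, which form an antichain. Each retailer contributes a factor of at most one to a term of the sum. It thus suffices to bound the same sum over antichains.

For $j=0,1,\dots$, the region $j\varepsilon\le\chi^k<(j+1)\varepsilon$ lies in a subbox of $\mathcal B$ of measure at most $(j+1)^2\varepsilon^2$. A retailer in this region contributes a factor of at most $\varphi\exp(2\kappa-j)$. Put

$$\lambda_j=\varphi n\varepsilon^2(j+1)^2\exp(2\kappa-j).$$

There are at most $\prod_jn^{m_j}/m_j!$ ways to select disjoint index sets of sizes $m_0,m_1,\dots$ for these regions. By independence, the expectation is at most

$$\prod_j\sum_{m\ge0}\frac{(C\lambda_j)^m}{(m!)^{1/\rho}}\le\prod_j\Big(\sum_{m\ge0}\frac{(C\lambda_j)^{\rho m}}{m!}\Big)^{1/\rho}=\exp\Big(\frac1\rho\sum_j(C\lambda_j)^\rho\Big).$$

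The last sum is $O((\varphi n\varepsilon^2)^\rho)$. $\square$

### A.7 Proof of Proposition 5

Form five disjoint groups of $m=\lfloor N/5\rfloor$ vectors.

**Step 1** reduces the target to $[-1,1]^d$ using the first group. For each sign vector $\boldsymbol\zeta$, the event that $\zeta_kX^k\in[1/2,1]$ for all $k$ has probability $8^{-d}$. Except with exponentially small probability, the group contains at least $8^{-d}m/2$ vectors of each such type. Repeatedly subtract from the target an unused vector whose type matches its current signs. A coordinate outside $[-1,1]$ decreases in absolute value by at least $1/2$, while a coordinate inside stays inside. Thus every target of norm at most $8^{-d}m/4$ is brought into $[-1,1]^d$.

**Step 2** shows that each other group approximates all of $G=[-1/4,1/4]^d$. Renumber its vectors as $\mathbf X_1,\dots,\mathbf X_m$. For $\varepsilon<1/4$, define

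$$V_0=[-\varepsilon,\varepsilon]^d,\qquad V_{j+1}=\big(V_j\cup(V_j+\mathbf X_{j+1})\big)\cap G,\qquad v_j=\frac{\operatorname{vol}V_j}{\operatorname{vol}G}.$$

Every point of $V_j$ is within $\varepsilon$ of a subset sum. The density of $\mathbf X_{j+1}$ is at least $2^{-d}$ on $G-G$. Hence each point of $G\setminus V_j$ enters $V_{j+1}$ with conditional probability at least $4^{-d}v_j$, and

$$\mathbb E[v_{j+1}-v_j\mid V_j]\ge4^{-d}v_j(1-v_j).$$

Let $u_j=1/v_j-1$. Since $v_{j+1}\le2v_j$, we have $u_j-u_{j+1}\ge(v_{j+1}-v_j)/(2v_j^2)$. It follows that $\mathbb E[u_{j+1}\mid V_j]\le(1-4^{-d}/2)u_j$. As $u_0\le\varepsilon^{-d}$, Markov's inequality yields

$$\Pr(1-v_m\ge\varepsilon^d)\le\varepsilon^{-2d}(1-4^{-d}/2)^m.$$

This is exponentially small for $\varepsilon=\exp(-c'm)$ with a small $c'=c'(d)$. If $1-v_m<\varepsilon^d$, the cube of radius $\varepsilon$ around any point of $G$ meets $V_m$. Every point of $G$ is then within $2\varepsilon$ of a subset sum.

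Each of the four remaining groups approximates one quarter of the residual from Step 1. The total error is at most $8\varepsilon$, and a small $\bar c_d$ gives the statement. $\square$

### A.8 Proof of Theorem 3

Let $s=\lceil n^{\gamma_{\mathcal F}}\rceil$. Then $n/s^2\le s^{1/\rho}$ for $\mathcal M$, and $n/s^4\le s^{1/\rho}$ for $\mathcal C$. We use polynomially many events, each failing with probability at most $\exp(-cs)$. None depends on $\Phi$, and we assume that all of them hold.

By Proposition 3, it suffices to bound the number of patterns by $\exp(O(s))$. There are at most $(n+1)^\kappa$ choices of the fractional components. We may therefore assume $S(\mathbf z)\ne\emptyset$, so that $|\mathbf z|\ge1$. Take $\boldsymbol\alpha$ and $\mathbf y$ from Proposition 3, and write

$$R=R_{\boldsymbol\alpha},\qquad h=h_{\boldsymbol\alpha},\qquad\sigma=\sum_k\alpha_k,\qquad\delta=1-\sigma .$$

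Both $R(\mathbf y)$ and $R(\lfloor\mathbf y\rfloor)$ are at most $n^{-2}$.

**Step 1** bounds the number of patterns of two types.

*Type I: $R(\mathbf z)=O(sh)$.* By Proposition 4(i) and Markov's inequality, we may assume that the sum there is $\exp(O(s))$ for every $\boldsymbol\alpha\in\mathcal A$. Hence only $\exp(O(s))$ sets have $R(S)=O(sh)$. Rounding each fractional $z_i$ according to the sign of $r_i$ does not increase $R$. The rounded set and the set of fractional components determine the pattern. Summing over $\mathcal A$ gives $\exp(O(s))$ patterns.

*Type II: $\delta\le\varepsilon$, $R(\mathbf z)=O(s\varepsilon)$, and $\varphi^{|S(\mathbf z)|}\ge\exp(-O(s))$.* Here $(\varepsilon,\varphi)$ belongs to a deterministic list of at most $s$ pairs, specified in Steps 3 and 4. Each pair has $\varepsilon\le1/2$ and $\varphi n\varepsilon^2=O(s^{1/\rho})$. By Markov's inequality, we may assume that all the corresponding sums in Proposition 4(ii) are $\exp(O(s))$. Since $\sigma\ge1/2$, some $\alpha_k$ is at least $1/(2\kappa)$, and

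$$-r_i=(1-a_i)+\boldsymbol\alpha^T(\mathbf b_i-\mathbf 1)-\delta\ge\frac{\chi_i^k}{2\kappa}-\varepsilon .$$

Thus

$$\sum_{i\in S(\mathbf z)}(\chi_i^k/\varepsilon-2\kappa)^+\le2\kappa R(\mathbf z)/\varepsilon=O(s).$$

The closed set $S(\mathbf z)$ therefore contributes at least $\exp(-O(s))$ to one of these sums. Again there are $\exp(O(s))$ patterns.

**Step 2** records two volume estimates. Let $l_k=\min\{4,\delta/\alpha_k\}$, with $l_k=4$ if $\alpha_k=0$. Note that $l_k\ge\delta$. Put

$$q=\prod_kl_k,\qquad P=\prod_k\big[1,\,1+l_k/(2\kappa)\big].$$

If $|r|\le\delta$, then $\boldsymbol\alpha^T(\mathbf b-\mathbf 1)\le2\delta$, so $b^k-1\le2l_k$ for all $k$. The latter event has probability at most $q/2$. Given $\mathbf b$, the probability of $|r|\le h$ is at most $2h$. Hence

$$h\le\delta\quad\Longrightarrow\quad hq\ge s/n.\tag{6}$$

For $\mathbf b\in P$, we have $\sigma\le\boldsymbol\alpha^T\mathbf b\le1-\delta/2$. Consequently, every interval $J\subseteq[-\sigma,\delta/2]$ of length $|J|$ satisfies

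$$\mu\{\mathbf b\in P,\ r\in J\}=|J|\,q/(8\kappa)^\kappa,\tag{7}$$

and $\mathbf b$ is uniform on $P$ conditional on this event.

**Step 3** treats $\mathcal M$. Suppose that $\mathbf w$ is binary and $\mathbf b(\mathbf w)\le\mathbf b(\mathbf y)$. Monotonicity and $f(\mathbf z)\le v^*\le f(\mathbf w)$ give $a(\mathbf w)\le a(\mathbf z)$. By (1) and (3),

$$R(\mathbf z)\le R(\mathbf w)+\boldsymbol\alpha^T(\mathbf b(\mathbf y)-\mathbf b(\mathbf w)).\tag{8}$$

Taking $\mathbf w=\lfloor\mathbf y\rfloor$ shows that $R(\mathbf z)\le5\kappa\sigma+n^{-2}$. We use the single pair $(\varepsilon,\varphi)=(M/s,1)$, where the constant $M\ge1$ is fixed below.

*Case 1.* If $\delta\le M/s$, the pattern is of Type II.

*Case 2.* Suppose that $\delta>M/s$ and $h\ge\min\{\sigma,\delta/2\}$. Then $h\ge\sigma$ or $sh\ge1/2$. In either case $R(\mathbf z)=O(sh)$, so the pattern is of Type I.

*Case 3.* Suppose that $\delta>M/s$ and $h<\min\{\sigma,\delta/2\}$. Consider the regions

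$$E^+=\{\mathbf b\in P,\ h/2\le r\le h\},\qquad E^-=\{\mathbf b\in P,\ -h\le r\le-h/2\}.$$

By (6), (7), and Chernoff's bound, we may assume that each contains at least $N=\lfloor cs\rfloor$ retailers, for all such $\boldsymbol\alpha\in\mathcal A$. Here $c$ is independent of $M$. Since $h/2\ge n^{-3}$, we have $y_i=1$ in $E^+$ and $y_i=0$ in $E^-$.

Pair the first $N$ retailers of the two regions in index order, and let $\mathbf L=\operatorname{diag}(l_k/(2\kappa))$. Exchanging the $j$-th pair changes the load by $\mathbf L\mathbf X_j$, where the $\mathbf X_j$ are distributed as in Proposition 5 with $d=\kappa$. We assume its conclusion for each such $\boldsymbol\alpha$. The target

$$\mathbf L^{-1}\big(\mathbf b(\mathbf y)-\mathbf b(\lfloor\mathbf y\rfloor)\big)-\mathbf 1/n$$

has norm at most $10\kappa^2s/M+1$, which is at most $\bar c_\kappa N$ for large $M$. It is therefore within $1/n$ of a subset sum. Applying the corresponding exchanges to $\lfloor\mathbf y\rfloor$ gives a binary $\mathbf w$ with

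$$\mathbf 0\le\mathbf b(\mathbf y)-\mathbf b(\mathbf w)\le2\mathbf L\mathbf 1/n,\qquad R(\mathbf w)\le n^{-2}+2Nh .$$

By (8), $R(\mathbf z)\le n^{-2}+2Nh+1/n=O(sh)$. The pattern is of Type I.

**Step 4** treats $\mathcal C$. Let $\mathbf x=\mathbf b(\mathbf z)$, so that $x_k\ge|\mathbf z|\ge1$. For $u\ge0$, we have $(u-e)^3+e^3\ge u^3/4$. Together with $f(\mathbf z)\le0$, this gives

$$\omega_kx_k^3/4\le\Phi(\mathbf x)\le a(\mathbf z)\le|\mathbf z|.$$

On $[0,x_k+5\kappa]$, the second derivative of the $k$-th cubic is thus at most $6\omega_k(x_k+5\kappa)\le C/|\mathbf z|$.

Round $\mathbf y$ to a random binary $\mathbf w$ with mean $\mathbf y$. Then $\boldsymbol\xi=\mathbf b(\mathbf w)-\mathbf b(\mathbf y)$ has mean zero and norm at most $5\kappa$. By monotonicity and Taylor's theorem,

$$f(\mathbf z)\le\mathbb Ef(\mathbf w)\le-a(\mathbf y)+\mathbb E\,\Phi(\mathbf x+\boldsymbol\xi)\le-a(\mathbf y)+\Phi(\mathbf x)+C/|\mathbf z|.$$

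Equation (3) yields

$$R(\mathbf z)\le C/|\mathbf z|.\tag{9}$$

We use the pairs $(\varepsilon,\varphi)=(m^{-2},(m/s)^4)$ for $m=2,\dots,s$, which satisfy $\varphi n\varepsilon^2=n/s^4$. For the given $\mathbf z$, take $m=\min\{\lceil|\mathbf z|\rceil+1,s\}$. Note that $m\le3|\mathbf z|$.

*Case 1.* Suppose that $\delta\le m^{-2}$. By (9), $R(\mathbf z)/\varepsilon\le Cm\le Cs$. If $m=s$, then $\varphi=1$. Otherwise $|S(\mathbf z)|\le m$, and $\varphi^{|S(\mathbf z)|}\ge(m/s)^{4m}\ge\exp(-4s)$. The pattern is of Type II.

*Case 2.* Suppose that $h>\delta>m^{-2}$. Then $sh\ge1/m\ge1/(3|\mathbf z|)$, and the pattern is of Type I by (9).

*Case 3.* Suppose that $\delta>m^{-2}$ and $h\le\delta$. Let $Z$ be the number of retailers with $r_i\ge\delta/4$. By (7), $\mathbb EZ\ge cnq\delta$. Applying Chernoff's bound when $\mathbb EZ\ge s$, we may assume that $nq\delta\le C(Z+s)$ for all $\boldsymbol\alpha\in\mathcal A$. Since $\delta/4\ge n^{-3}$,

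$$Z\le|\mathbf y|\le b^1(\mathbf y)\le b^1(\mathbf z)\le5|\mathbf z|.$$

By (6),

$$sh\ge\frac{s^2}{nq}\ge\frac{cs^2}{m^2(|\mathbf z|+s)}\ge\frac{c}{|\mathbf z|}.$$

The last inequality uses $m=s$ when $|\mathbf z|\ge s$, and $m^2\le3s|\mathbf z|$ otherwise. The pattern is of Type I by (9).

Every pattern is thus of Type I or II. A binary tree has twice as many nodes as branched nodes, plus one, which completes the proof. $\square$

### A.9 Proof of Theorem 4

Let $d=\kappa+1$ and $\mathbf p(\mathbf z)=\sum_i\mathbf p_iz_i$. The solution $\mathbf z$ at a branched node below the root has integral $|\mathbf z|$ and satisfies $f(\mathbf z)\le v^*$. The arguments of A.5, applied to the vectors $(1,\mathbf p_i)$, show that $\mathbf z$ has at most $d$ fractional components. They also show that patterns are distinct within each of the $n+1$ subtrees. It suffices to count these patterns.

Let $\mathbf w$ attain

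$$V=\max\Big\{\sum_iw_i(1-w_i):\mathbf w\in[0,1]^n,\ |\mathbf w|=|\mathbf z|,\ \mathbf p(\mathbf w)=\mathbf p(\mathbf z)\Big\}.$$

The constraints are linear, so the KKT conditions hold. They give an affine function $g$ such that $w_i$ is the point of $[0,1]$ nearest to $g(\mathbf p_i)$.

**Step 1** counts the patterns with $V\le M\log n$, for a constant $M$. Let $H_i=1$ if $g(\mathbf p_i)>1/2$, and $H_i=0$ otherwise. The constraints on $\mathbf w$ imply

$$\sum_i|g(\mathbf p_i)-\tfrac12|\,|H_i-z_i|=\sum_i\big(g(\mathbf p_i)-\tfrac12\big)(H_i-w_i)\le V.$$

At most $16V/3$ retailers have $|g(\mathbf p_i)-1/2|\le1/4$, and the others contribute at most $4V$ to $\|\mathbf z-\mathbf H\|_1$. Hence $\|\mathbf z-\mathbf H\|_1\le10V$. Halfspaces cut out $O(n^d)$ subsets of the retailers, so there are $n^{O(\log n)}$ such patterns.

It remains to exclude $V>M\log n$ for a large constant $M$.

**Step 2** replaces $g$ by a member of a deterministic family of polynomial size. With high probability, every $\mathbf p_i$ has distance at least $n^{-d-2}$ from the affine hull of any $d$ or fewer other points. Indeed, there are $O(n^{d+1})$ conditions, each failing with probability $O(n^{-d-2})$. All determinants of $d+1$ vectors $(1,\mathbf p_i)$ then have absolute value at least $n^{-C}$.

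If $V>M\log n$, then $g(\mathbf p_i)\in(0,1)$ for at least $d+1$ retailers. By Cramer's rule, the coefficients of $g$ have absolute value at most $n^C$. Round them to multiples of $n^{-4}$ to obtain $\hat g$, and define $\hat{\mathbf w}$ from $\hat g$ in the same way as $\mathbf w$ from $g$. There are $n^{O(1)}$ possible functions $\hat g$, and $\|\mathbf w-\hat{\mathbf w}\|_1=O(n^{-3})$.

**Step 3** defines the events needed for a fixed $\hat g$. Let $\psi=(\min\{\hat g,1-\hat g\})^+$ and $\nu=n\int\psi\,d\mu$. If $\hat g$ arises in Step 2, then $\sum_i\psi(\mathbf p_i)\ge M\log n-1$. When $\nu\le(M/8)\log n$, this has probability at most $n^{-cM}$ by Chernoff's bound. We may thus assume that $\nu>(M/8)\log n$.

The set $\Lambda=\{\mathbf p\in\mathcal B:0\le\hat g(\mathbf p)\le1\}$ is convex, and $\mu(\Lambda)\ge1/n$. By John (1948), every convex body in $\mathbb R^d$ lies between an ellipsoid and its concentric $d$-fold dilation. Hence there is an affine bijection $A$ with

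$$[-1,2]^d\subseteq A(\Lambda)\subseteq[-C,C]^d.$$

Put $E=A^{-1}([0,1]^d)$, so that $\mu(E)\ge c\mu(\Lambda)$. The linear part $A_0$ of $A$ satisfies $\|A_0^{-1}\|=O(1)$, because $E\subseteq\mathcal B$. It also satisfies $\|A_0\|=O(n)$, because $|\det A_0^{-1}|\ge c/n$.

The function $\psi$ is concave and nonnegative on $\Lambda$. Every point of $E$ is a convex combination of a maximizer of $\psi$, with weight at least $c$, and another point of $\Lambda$. Thus $\psi\ge\psi_0:=c\max_\Lambda\psi$ on $E$, and $n\mu(E)\psi_0\ge c\nu$.

Draw auxiliary independent uniform $\xi_i\in[0,1]$, and let $\mathbf w^0$ select the retailers with $\xi_i<\hat w_i$. A retailer in $E$ is selected if $\xi_i<\psi_0$, and unselected if $\xi_i>1-\psi_0$. For $N=\lfloor c\nu\rfloor$ and any fixed $\zeta>0$, the following hold except with probability $\exp(-c'\nu)$, where $c'=c'(\kappa,\zeta)>0$.

(a) There are at least $2N$ retailers of each of these two kinds, by Chernoff's bound. Pair the first $N$ of each kind and keep the others in reserve.

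(b) The differences of the points $A(\mathbf p_i)$ within the pairs satisfy the conclusion of Proposition 5. Indeed, given the kinds, these points are independent and uniform on $[0,1]^d$.

(c) The vector $\sum_i(w_i^0-\hat w_i)(1,A(\mathbf p_i))$ has norm at most $\zeta\nu$. Its terms vanish outside $\Lambda$, so they are bounded. They are also independent, have mean zero, and have total variance $O(\nu)$, so Bernstein's inequality applies.

Choose $\zeta$ so small that $2\zeta\nu+3\le\min\{1,\bar c_d\}N$ for large $n$. Then choose $M$ large. By a union bound, all the events of this step hold with high probability for all $\hat g$.

**Step 4** derives the contradiction. By (c), the integer $|\mathbf w^0|-|\mathbf z|$ has absolute value at most $\zeta\nu+1$. Changing that many reserve retailers gives a binary $\mathbf w^1$ with $|\mathbf w^1|=|\mathbf z|$. Since $\|A(\mathbf p_i)\|=O(n)$ for all $i$,

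$$\big\|A_0\big(\mathbf p(\mathbf z)-\mathbf p(\mathbf w^1)\big)\big\|=\Big\|\sum_i(w_i-w_i^1)A(\mathbf p_i)\Big\|\le2\zeta\nu+2 .$$

Let $\mathbf t=\mathbf p(\mathbf z)+n^{-2}(1,-\mathbf 1)$. Then $\|A_0(\mathbf t-\mathbf p(\mathbf w^1))\|\le\bar c_dN$. By (b), exchanges within the pairs turn $\mathbf w^1$ into a binary $\mathbf w^2$ with

$$\|\mathbf p(\mathbf w^2)-\mathbf t\|\le C\exp(-\bar c_dN)<n^{-2}$$

for large $M$. Thus $a(\mathbf w^2)>a(\mathbf z)$ and $\mathbf b(\mathbf w^2)\le\mathbf b(\mathbf z)$. It follows that $f(\mathbf w^2)<f(\mathbf z)\le v^*$, which is impossible.

None of the events depends on $\Phi$. Hence, with high probability, Step 1 counts all patterns for all $\Phi\in\mathcal M$. $\square$
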